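\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbf E}
\newcommand{\R}{\mathbf R}
\newcommand{\one}{\mathbf 1}
\newcommand{\sign}{\operatorname{sign}}

\title{Sharp learning rates for classification with Gaussian kernels under Tsybakov noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the support vector machine (SVM) with Gaussian kernel and a twice smooth loss, such as the quadratic or truncated quadratic loss. The regression function is $r$-smooth, the Tsybakov noise exponent is $q$, and the marginal distribution on $[0,1]^d$ is arbitrary. Our first result is a learning rate with an explicit exponent that is strictly larger than the exponent of Lin, Zeng and Chang for every $r>0$ and $q>0$. For $r\le1$ it is the minimax rate, with no logarithmic factor. Our second result is a matching lower bound: for $d\ge2$, no choice of the width and no regularization parameter that is at least polynomially small gives a larger exponent. In particular, this SVM attains the minimax exponent exactly when $r\le1$ or $q=0$. The main tool is a deterministic theorem showing that the value of the SVM at a point depends, up to a negligible error, only on nearby samples.
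\end{abstract}

\section{Introduction}

Learning rates for SVM classification are usually proved in two steps. One bounds the excess risk for the convex loss, and then converts the bound into one for the misclassification error by a comparison inequality \citep{Bartlett2006}. For the Gaussian kernel, this approach has been developed by \citet{Steinwart2007}, \citet{Xiang2009}, \citet{Eberts2011}, \citet{Hamm2021} and others.

\citet{Lin2017} applied it to twice smooth classifying losses. For $m$ samples, an $r$-smooth regression function and noise exponent $q$, their Theorems 1 ($q=0$) and 2 (general $q$) give the rate
\begin{equation}\label{old}
 m^{-\frac{2r(q+1)}{(2r+d)(q+2)}+\nu},\qquad \nu>0\ \text{arbitrary}.
\end{equation}
When $q>0$, this is polynomially slower than the minimax rate $m^{-r(q+1)/((q+2)r+d)}$ of \citet{Audibert2007}. It is natural to ask how much of the gap comes from the analysis and how much from the algorithm.

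Our first aim is to remove the part that comes from the analysis. For the same algorithm and under the same assumptions, we increase the exponent in \eqref{old} for all $r>0$, $q>0$ and $d\ge1$. A comparison inequality must allow all of the approximation error to sit near the decision boundary. We show that this cannot happen, because the Gaussian SVM does not move error over distances much larger than its width.

Our second aim is to show that, for $d\ge2$, the rest of the gap belongs to the algorithm. This determines its worst-case exponent.

Section \ref{sec:alg} describes the algorithm, and Section \ref{sec:main} states the results. Section \ref{sec:related} relates them to earlier work. Section \ref{sec:oracle} proves the locality theorem and two oracle inequalities, and Section \ref{sec:proofs} contains the remaining proofs.

\section{Classification with Gaussian Kernel and Convex Loss}\label{sec:alg}

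Let $X=[0,1]^d$, and let $D=\{(x_i,y_i)\}_{i=1}^m$, $m\ge2$, be an independent sample from a distribution $\rho$ on $X\times\{-1,1\}$ with marginal $\rho_X$. Put $\eta(x)=\mathbf P[y=1|x]$ and $f_c=\sign(2\eta-1)$, where $\sign0=1$. The excess misclassification error of a real function $f$ is
\[
 \Delta(f)=\mathbf P[\sign f(x)\ne y]-\mathbf P[f_c(x)\ne y]
 =\int_{\{\sign f\ne f_c\}}|2\eta-1|\,d\rho_X .
\]

\begin{definition}
A convex differentiable $\phi:\R\to[0,\infty)$ with $\phi(1)=0$ is a twice smooth classifying loss if, for some $0<\mu\le L$, the derivative $\phi'$ is $L$-Lipschitz on $\R$ and
\[
 \phi'(u)-\phi'(v)\ge\mu(u-v)\qquad\text{for }-1\le v\le u\le1 .
\]
\end{definition}

This is slightly more general than the definition of \citet{Lin2017}, since strong convexity is required only on $[-1,1]$. It covers $(1-u)^2$ and $(\max\{1-u,0\})^2$. We fix such a loss throughout.

For $p\in[0,1]$ let $\Phi_p(t)=p\phi(t)+(1-p)\phi(-t)$. Since $\Phi_p'(-1)\le0\le\Phi_p'(1)$, the function $\Phi_p'$ has a unique zero $F(p)$ in $[-1,1]$, and this zero minimizes $\Phi_p$ on $\R$. The regression function is $f_\rho=F(\eta)$. For the two losses above, $f_\rho=2\eta-1$. For $|t|\le1$ we have
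\begin{equation}\label{shift}
 \Phi_p'(t)-\Phi_{p'}'(t)=(p'-p)N(t),\qquad N(t):=-\phi'(t)-\phi'(-t)\in[2\mu,2L].
\end{equation}
Taking $t=F(p')$ shows that $F:[0,1]\to[-1,1]$ is a bijection whose difference quotients lie in $[2\mu/L,2L/\mu]$. As $F(1/2)=0$, the functions $f_\rho$ and $2\eta-1$ have the same sign, and
\begin{equation}\label{link}
 (\mu/L)|2\eta-1|\le|f_\rho|\le(L/\mu)|2\eta-1| .
\end{equation}

Let $G(x)=\exp(-|x|^2/\sigma^2)$ and $G_z=G(\cdot-z)$. Let $(\mathcal H_\sigma,\|\cdot\|_\sigma)$ be the reproducing kernel Hilbert space of $G(x-x')$ on $\R^d$. The algorithm is
\begin{equation}\label{svm}
 f_D=f_{D,\sigma,\lambda}=\arg\min_{f\in\mathcal H_\sigma}
 \Big\{\frac1m\sum_{i=1}^m\phi(y_if(x_i))+\lambda\|f\|_\sigma^2\Big\}.
\end{equation}
By the representer theorem, using $\R^d$ in place of $X$ does not change $f_D$ on $X$.

The letters $c,C$ denote positive constants that may change from line to line. They never depend on $m,\sigma,\lambda,\delta$, and they depend on $\rho$ only through the constants in the assumptions below. We write $a\asymp b$ if $cb\le a\le Cb$.

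\section{Main Results}\label{sec:main}

Write $r=u+v$ with $u\in\{0,1,2,\dots\}$ and $0<v\le1$. A function $f$ is $(r,c_0)$-smooth if $|\partial^\alpha f(x)-\partial^\alpha f(x')|\le c_0|x-x'|^v$ for all $|\alpha|=u$. We use the two assumptions of \citet{Lin2017}.

\begin{assumption}\label{a1}
The regression function $f_\rho$ is $(r,c_0)$-smooth on $X$.
\end{assumption}

\begin{assumption}\label{a2}
For some $0\le q<\infty$, we have $\rho_X(|2\eta-1|\le t)\le c_1t^q$ for all $t>0$.
\end{assumption}

Let $\mathcal P$ be the class of all distributions that satisfy both. Put $\bar r=\min\{r,1\}$ and
\[
 \beta_1=\min\Big\{2r,\ \frac{(2r+\bar rq)(q+1)}{q+2}\Big\},\qquad
 \beta_2=\bar r(q+1),\qquad \beta=\max\{\beta_1,\beta_2\},
\]
\[
 \Gamma(t)=\frac{t(q+1)}{t(q+2)+d(q+1)},\qquad \gamma=\Gamma(\beta),\qquad \sigma_m=m^{-\gamma/\beta}.
\]
Table \ref{t1} lists the values of $\gamma$. Note that $\Gamma$ is increasing, $\gamma<\frac{q+1}{q+2}$, $\sigma_m\ge1/m$, and
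\begin{equation}\label{balance}
 \sigma_m^\beta=(m\sigma_m^d)^{-\frac{q+1}{q+2}}=m^{-\gamma}.
\end{equation}

\begin{table}[ht]
\centering
\caption{The exponent $\gamma$ and a regularization parameter that attains it}\label{t1}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{lcc}
\hline
Range & $\gamma$ & $\lambda$\\ \hline
$r\le1$ & $\frac{r(q+1)}{r(q+2)+d}$ & $m$\\
$r>1$,\ \ $2r\le q+1$ & $\frac{q+1}{q+2+d}$ & $m$\\
$r>1$,\ \ $q+1<2r\le q(q+1)$ & $\frac{2r(q+1)}{2r(q+2)+d(q+1)}$ & $m^{-1}$\\
$r>1$,\ \ $q(q+1)<2r$ & $\frac{(2r+q)(q+1)}{(2r+q+d)(q+2)}$ & $m^{-1}$\\ \hline
\end{tabular}
\end{table}

\begin{theorem}\label{upper}
Let $\rho\in\mathcal P$, $0<\delta<1$ and $\sigma_m\le\sigma\le2\sigma_m$.
\begin{itemize}
\item[(a)] If $r\le1$ or $2r\le q+1$, take $\lambda=m$. Then, with confidence $1-\delta$,
\[
 \Delta(f_{D,\sigma,\lambda})\le Cm^{-\gamma}\log\frac4\delta .
\]
\item[(b)] Otherwise take $\lambda=m^{-1}$. Then, with confidence $1-\delta$,
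\[
 \Delta(f_{D,\sigma,\lambda})\le Cm^{-\gamma}(\log m)^{2q+d+2}\log\frac4\delta .
\]
\end{itemize}
\end{theorem}

The exponent in \eqref{old} is $\Gamma(\beta_0)$, where $\beta_0=2r(q+1)/(q+2)$. If $q>0$, then $\beta\ge\beta_1>\beta_0$, so Theorem \ref{upper} gains a power of $m$. If $q=0$, the exponent was already optimal, and $m^\nu$ is replaced by a constant for $r\le1$ and by a power of $\log m$ for $r>1$. Also, $\gamma\to1$ as $q\to\infty$ for each fixed $r>0$. Rates close to $m^{-1}$ therefore do not need the infinite smoothness assumed in Corollary 3 of \citet{Lin2017}.

The next theorem shows that $\gamma$ cannot be increased. Here and below, $c_1^*$ is a constant that depends only on $\phi,r,c_0,q,d$.

\begin{theorem}\label{lower}
Let $d\ge2$ and $c_1\ge c_1^*$. For all $A\ge1$ and $\nu>0$, and all sufficiently large $m$,
\[
 \inf_{\sigma>0,\ \lambda\ge m^{-A}}\ \sup_{\rho\in\mathcal P}\ \E\,\Delta(f_{D,\sigma,\lambda})\ge m^{-\gamma-\nu}.
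\]
\end{theorem}

\begin{corollary}\label{exact}
Let $c_1\ge c_1^*$.
\begin{itemize}
\item[(a)] If $d\ge2$, the left side in Theorem \ref{lower} equals $m^{-\gamma+o(1)}$ for every $A\ge1$.
\item[(b)] If $r\le1$, then for all $d\ge1$ and all large $m$,
\[
 \sup_{\rho\in\mathcal P}\E\,\Delta(f_{D,\sigma_m,m})\asymp
 \inf_{\hat f}\sup_{\rho\in\mathcal P}\E\,\Delta(\hat f)\asymp m^{-\frac{r(q+1)}{(q+2)r+d}},
\]
where the infimum is over all estimators.
\end{itemize}
\end{corollary}

The minimax exponent is $\Gamma(r(q+1))$, and $\beta=r(q+1)$ holds exactly when $r\le1$ or $q=0$. In all other cases, Theorem \ref{lower} shows that \eqref{svm} misses the minimax rate by a power of $m$.

Finally, the rates of Theorem \ref{upper} can be reached without knowing $r$ or $q$.

\begin{corollary}\label{adapt}
Among the functions $f_{D,\sigma,\lambda}$ with $\lambda\in\{m^{-1},m\}$ and $\sigma\in\{2^{-j}:0\le j\le\log_2m\}$, select one that makes the fewest errors on a second independent sample of size $m$. The selected function satisfies the bounds of Theorem \ref{upper}, with a larger $C$.
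\end{corollary}

\section{Related Work and Discussion}\label{sec:related}

For the quadratic loss, \citet{Eberts2011} proved almost optimal $L^2$ rates, and \citet[Corollary 3.4]{Hamm2021} reduced the extra factor to a power of $\log m$. Through the comparison inequality, both results give the exponent $\Gamma(\beta_0)$. \citet{Lin2017} obtained this exponent for all twice smooth classifying losses. We know of no better earlier exponent for these losses under Assumptions \ref{a1} and \ref{a2} alone.

For the hinge loss, a margin-noise exponent $t$ gives the exponent $\Gamma(t)$ up to lower-order factors; see \citet[Chapter 8]{Steinwart2008} and \citet[Section 4]{Hamm2021}. Our assumptions imply the margin-noise exponent $\beta_2$. Thus Theorem \ref{upper}(a) shows that smooth losses reach this exponent with no extra factor, and Theorem \ref{upper}(b) exceeds it. We prove nothing new about the hinge loss itself.

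\citet[Theorems 4.1 and 4.2]{Audibert2007} found the minimax exponent. They attained it by minimizing the number of training errors over a net of regression functions, and they expected other procedures of plug-in type to attain it too. On the class $\mathcal P$, our results say when this is so for \eqref{svm}. Table \ref{t2} collects the exponents.

\begin{table}[ht]
\centering
\caption{Exponents under Assumptions \ref{a1} and \ref{a2}, with three examples of $(r,q)$ for $d=2$}\label{t2}
\begin{tabular}{llccc}
\hline
 & Exponent & $(1,2)$ & $(2,1)$ & $(2,2)$\\ \hline
\citet{Lin2017} & $\Gamma(\beta_0)$ & 0.375 & 0.444 & 0.500\\
\citet{Hamm2021}, hinge & $\Gamma(\beta_2)$ & 0.500 & 0.400 & 0.500\\
This paper (sharp) & $\Gamma(\beta)$ & 0.500 & 0.476 & 0.545\\
Minimax & $\Gamma(r(q+1))$ & 0.500 & 0.500 & 0.600\\ \hline
\end{tabular}
\end{table}

If $\rho_X$ has a density bounded above and below, faster rates are possible \citep[Section 3]{Audibert2007}. In that setting \citet{Hou2026} prove almost optimal uniform error bounds for Gaussian kernel ridge regression. No such condition is available in $\mathcal P$.

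\citet{Meister2016} and \citet{Blaschzyk2022} analyze SVMs that are made local by training them separately on the cells of a partition. Theorem \ref{local} below shows that the unmodified SVM is already local. Its proof adapts the exponential weight method of \citet{Combes1973}. Several other ingredients are borrowed. The approximating function is a variant of that of \citet{Eberts2011}, and the decomposition into level sets follows \citet{Audibert2007}. For $\lambda=m$ the SVM is close to a local averaging rule, and such rules were studied under a noise condition by \citet{Kohler2007}. The last construction in the lower bound uses the polynomial behavior of Gaussian kernels on tight clusters, known as the flat limit \citep{Driscoll2002,Barthelme2021}.

Theorem \ref{lower} has a limited scope in four respects. It concerns parameters fixed before the data are seen. It does not cover superpolynomially small $\lambda$. It uses discrete marginals, so it says nothing about subclasses with bounded densities. For $d=1$, $r>1$ and $q>0$, we do not know whether $\gamma$ is sharp.

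\section{Locality and Oracle Inequalities}\label{sec:oracle}

We need the following known facts. For (i), see \citet{Steinwart2006} and \citet[Theorem 10.12]{Wendland2005}. For (ii), see \citet{Zhou2002} and \citet{Kuhn2011}. For (iii), see \citet[Chapter VI]{Stein1970}.

\begin{lemma}\label{facts}
\begin{itemize}
\item[(i)] We have $\|f\|_\sigma^2=c_d\sigma^{-d}\int|\hat f(\xi)|^2e^{\sigma^2|\xi|^2/4}d\xi$, where $\hat f(\xi)=\int f(x)e^{-\mathrm i\xi\cdot x}dx$. Moreover, $\|f\|_\infty\le\|f\|_\sigma$ and $\|\partial^\alpha f\|_\infty\le C_\alpha\sigma^{-|\alpha|}\|f\|_\sigma$. The function $((x^{(1)}-z^{(1)})/\sigma)^jG_z(x)$ has norm $\sqrt{j!/2^j}$.
\item[(ii)] For $\varepsilon\le1/2$, the unit ball of $\mathcal H_\sigma$, restricted to a cube of side $\sigma$, has a uniform $\varepsilon$-net of log-cardinality at most $C\log^{d+1}(1/\varepsilon)$.
\item[(iii)] An $(r,c_0)$-smooth $f:X\to[-1,1]$ has an $(r,C)$-smooth extension to $\R^d$ whose derivatives of orders $0,\dots,u$ are bounded by $C$. In particular, $|f(x)-f(x')|\le C|x-x'|^{\bar r}$.
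\end{itemize}
\end{lemma}

We also use Bernstein's inequality. If $\E_D$ denotes the sample mean and $|\xi-\E\xi|\le M$, then
\[
 \mathbf P[\E_D\xi-\E\xi\ge t]\le\exp\{-mt^2/(2\E\xi^2+2Mt/3)\}.
\]

\subsection{Locality of SVM with Gaussian kernel}

For $I\subset\{1,\dots,m\}$, let $f_I$ be the minimizer in \eqref{svm} when the sum is restricted to $I$ and the factor $1/m$ is kept. For $U\subset\R^d$, let $f_U=f_{\{i:x_i\in U\}}$. The minimizer is characterized by
\begin{equation}\label{kkt}
 2\lambda f_I=-\frac1m\sum_{i\in I}y_i\phi'(y_if_I(x_i))G_{x_i}.
\end{equation}
Comparison with $f=0$ and convexity give $\lambda\|f_I\|_\sigma^2\le|\phi'(0)|\|f_I\|_\infty$. Since $\mu\le|\phi'(0)|\le L$, it follows that
\begin{equation}\label{crude}
 \|f_I\|_\infty\le\|f_I\|_\sigma\le L/\lambda,\qquad |\phi'(y_if_I(x_i))|\le L(1+L/\lambda).
\end{equation}
From now on, $R=\sigma\log^2m$.

\begin{theorem}\label{local}
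Let $A\ge1$ and $m\ge m_0(A,\phi,d)$. For every sample, every $\sigma>0$, every $\lambda\ge m^{-A}$, every $x\in\R^d$ and every axis-parallel box $U\supset x+[-R,R]^d$,
\[
 |f_D(x)-f_U(x)|\le m^{-2}.
\]
\end{theorem}

The proof rests on the fact that the Gaussian kernel stays almost positive definite after conjugation by a slowly varying exponential.

\begin{lemma}\label{garding}
Let $\omega\in\R^d$ with $0<\sigma|\omega|\le1$. For any points $x_i$ and real numbers $b_i$,
\[
 \sum_{i,j}b_ib_je^{\omega\cdot(x_i-x_j)}G(x_i-x_j)\ge-3e^{-2/(\sigma|\omega|)^2}\Big(\sum_i|b_i|\Big)^2 .
\]
\end{lemma}

\begin{proof}
Let $\xi\sim N(0,2\sigma^{-2}I_d)$, so that $G(x)=\E e^{\mathrm i\xi\cdot x}$. We have $e^{\omega\cdot x}G(x)=e^{\sigma^2|\omega|^2/4}G(x-\sigma^2\omega/2)$. The sum is real, so it equals
\[
 e^{\sigma^2|\omega|^2/4}\,\E\Big[\Big|\sum_jb_je^{\mathrm i\xi\cdot x_j}\Big|^2\cos(\sigma^2\omega\cdot\xi/2)\Big].
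\]
The argument of the cosine is centered normal with variance $\sigma^2|\omega|^2/2$. It exceeds $\pi/2$ in absolute value with probability at most $2e^{-2/(\sigma|\omega|)^2}$. Finally, $2e^{1/4}<3$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{local}]
Translate so that $x=0$. We delete the samples outside $U$ in $2d$ steps, one for each face. One step passes from $I$ to $J\subset I$, where for some unit vector $\mathbf e$ we have $\mathbf e\cdot x_i\le-R$ for all $i\in I\setminus J$.

Write $g=f_I-f_J=\sum_{i\in I}\alpha_iG_{x_i}$, with the coefficients given by \eqref{kkt}. By \eqref{crude}, $|\alpha_i|\le Cm^{2A-1}$ and $\|g\|_\infty\le Cm^A$. For $i\in J$ we have $\alpha_i=-\kappa_ig(x_i)/(2\lambda m)$, where $\kappa_i\in[0,L]$ is a difference quotient of $\phi'$. Hence
\begin{equation}\label{mono}
 \alpha_ig(x_i)\le-\frac{2\lambda m}{L}\alpha_i^2\qquad(i\in J).
\end{equation}

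Let $\omega=\mathbf e/(\sigma\sqrt{A\log m})$ and $b_i=\alpha_ie^{\omega\cdot x_i}$. The sum in Lemma \ref{garding} is then $\sum_{i\in I}e^{2\omega\cdot x_i}\alpha_ig(x_i)$. For large $m$ we have $3m^{-2A}\le\lambda/L$. The lemma, the Cauchy--Schwarz inequality and \eqref{mono} give
\[
 -\frac{\lambda m}L\sum_{i\in I}b_i^2\le-\frac{2\lambda m}L\sum_{i\in J}b_i^2
 +e^{-2|\omega|R}\sum_{i\in I\setminus J}|\alpha_ig(x_i)| .
\]
Since $b_i^2\le e^{-2|\omega|R}\alpha_i^2$ on $I\setminus J$, we obtain $\sum_{i\in I}b_i^2\le Cm^{4A-1}e^{-2|\omega|R}$. Also $e^{-\omega\cdot x_i}G(x_i)\le e^{1/4}$. Therefore
\[
 |g(0)|\le e^{1/4}\sum_{i\in I}|b_i|\le Cm^{2A}\exp\{-(\log m)^{3/2}/\sqrt A\}.
\]
This is at most $m^{-2}/(2d)$ for large $m$. Summing over the $2d$ steps proves the theorem.
\end{proof}

\subsection{A local oracle inequality for small $\lambda$}

Let $\pi f=\max\{-1,\min\{1,f\}\}$. For $S\subset X$, let $S^+$ be the set of points of $X$ within $\ell^\infty$-distance $2R$ of $S$. In the next bound, the approximation term is weighted by the mass of $S^+$.

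\begin{theorem}\label{oracle1}
Let Assumption \ref{a1} hold. Let $\lambda=m^{-1}$, $\sigma\ge m^{-1}$, $R\le1$ and $m\ge m_0(1,\phi,d)$. With confidence $1-\delta$, simultaneously for all measurable $S\subset X$,
\[
 \int_S(\pi f_D-f_\rho)^2d\rho_X\le C\Big[\sigma^{2r}\rho_X(S^+)+\frac{(\log m)^{d+1}}{m\sigma^d}\log\frac4\delta\Big].
\]
\end{theorem}

\begin{proof}
Cover $X$ by $n\le(2/R)^d$ grid cubes of side $R$. Fix one such cube $Q$. Let $U=3Q$ and $5Q$ be its concentric dilations, and put $H=(R/\sigma)^d(\log m)^{d+1}\log(4/\delta)$.

\emph{Approximation.} Fix an integer $k>r$, and define $\Psi$ by $\hat\Psi(\xi)=1-(1-e^{-|\xi|^2})^k$. Then $\Psi$ is a linear combination of Gaussians, it has integral one, and its moments of orders $1,\dots,2k-1$ vanish. Also $0\le\hat\Psi\le ke^{-|\xi|^2}$. Extend $f_\rho$ by Lemma \ref{facts}(iii) and set
\[
 f_0=\sigma^{-d}\Psi(\cdot/\sigma)*(\one_{5Q}f_\rho).
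\]
Without the indicator, Taylor's formula would give $|f_0-f_\rho|\le C\sigma^r$. On $U$, the indicator changes $f_0$ by at most $Ce^{-c(R/\sigma)^2}\le C\sigma^r$. Together with Lemma \ref{facts}(i), this gives
\[
 \sup_U|f_0-f_\rho|\le C\sigma^r,\qquad
 \|f_0\|_\sigma^2\le C\sigma^{-d}\|\one_{5Q}f_\rho\|_{L^2(\R^d)}^2\le CH .
\]

\emph{Sampling.} Let $\xi_f(x,y)=\one_U(x)[\phi(yf(x))-\phi(yf_\rho(x))]$. Recall that $\Phi'_{\eta(x)}(f_\rho(x))=0$. If $|f|\le C$ on $U$, both $\E\xi_f$ and $\E\xi_f^2$ are at most $C\int_U(f-f_\rho)^2d\rho_X$. If $|f|\le1$, we also have $\E\xi_f\ge\frac\mu2\int_U(f-f_\rho)^2d\rho_X$, and hence $\E\xi_f^2\le C\E\xi_f$.

Cover $U$ by $C(R/\sigma)^d$ cubes of side $\sigma$. By Lemma \ref{facts}(ii), the class $\{\pi f:\|f\|_\sigma\le Lm\}$ has a uniform $m^{-1}$-net on $U$, with values in $[-1,1]$, of log-cardinality at most $C(R/\sigma)^d(\log m)^{d+1}$. This class contains $\pi f_U$ by \eqref{crude}. Apply Bernstein's inequality to each element of the net and to $f_0$. Since $\log n\le C\log m$, we get with confidence $1-\delta/n$
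\[
 \E\xi_{\pi f_U}\le2\E_D\xi_{\pi f_U}+CH/m,\qquad
 \E_D\xi_{f_0}\le C\sigma^{2r}\rho_X(U)+CH/m .
\]
Truncation does not increase the loss, so the definition of $f_U$ gives $\E_D\xi_{\pi f_U}\le\E_D\xi_{f_0}+\lambda\|f_0\|_\sigma^2$. By Theorem \ref{local}, $|f_D-f_U|\le m^{-2}$ on $Q$. Hence
\[
 \int_Q(\pi f_D-f_\rho)^2d\rho_X\le C\sigma^{2r}\rho_X(3Q)+CH/m .
\]

With confidence $1-\delta$, this holds for all $Q$. Sum over the cubes that meet $S$. The corresponding sets $3Q\cap X$ lie in $S^+$ and have bounded overlap, and $nH\le C\sigma^{-d}(\log m)^{d+1}\log(4/\delta)$.
\end{proof}

\subsection{An oracle inequality for large $\lambda$}

\begin{theorem}\label{oracle2}
Let $\rho\in\mathcal P$, $\lambda=m$ and $0<\sigma\le1$. With confidence $1-\delta$,
\[
 \Delta(f_D)\le C\Big[\sigma^{\beta_2}+(m\sigma^d)^{-\frac{q+1}{q+2}}\log\frac4\delta\Big].
\]
\end{theorem}

\begin{proof}
Put $a=2\eta-1$ and $p(x)=\int G(x-x')d\rho_X(x')$. Since $F^{-1}$ is Lipschitz, $|a(x)-a(x')|\le C|x-x'|^{\bar r}$. On any cube $Q$ of side $\sigma$ we have $p\ge e^{-d}\rho_X(Q)$, so
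\begin{equation}\label{cell}
 \int_Q\frac{d\rho_X}{p}\le e^d .
\end{equation}

\emph{Bias.} Let $\mathcal B$ be the set of $x$ with
\[
 \int|a(x)-a(x')|G(x-x')\,d\rho_X(x')>\tfrac12|a(x)|p(x).
\]
The points $x'$ with $|a(x)-a(x')|<|a(x)|/4$ contribute at most $|a(x)|p(x)/4$ to this integral. All other points satisfy $|a(x')|\le5|a(x)-a(x')|\le C|x-x'|^{\bar r}$. Thus
\[
 \int_{\mathcal B}|a|\,d\rho_X\le C\iint_{|a(x')|\le C|x-x'|^{\bar r}}|x-x'|^{\bar r}G(x-x')\frac{d\rho_X(x)}{p(x)}\,d\rho_X(x').
\]
Split the domain into the shells $(j-1)\sigma\le|x-x'|<j\sigma$. Use \eqref{cell} in $x$ and Assumption \ref{a2} in $x'$. This bounds the right side by
\[
 C\sum_{j\ge1}j^de^{-(j-1)^2}(j\sigma)^{\bar r(q+1)}\le C\sigma^{\beta_2}.
\]

\emph{Sampling.} By \eqref{kkt} and \eqref{crude}, $f_D$ is a positive multiple of $\sum_i(y_i+\varepsilon_i)G_{x_i}$, where $|\varepsilon_i|\le C_0/m$ and $C_0=L^2/\mu$. Let $t=4C_0(m\sigma^d)^{-1/(q+2)}$, so that $t\ge4C_0/m$. The set $\{|a|\le t\}$ contributes at most $c_1t^{q+1}$ to $\Delta(f_D)$.

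Let $W$ be the contribution of the points $x\notin\mathcal B$ with $|a(x)|>t$. If such an $x$ is misclassified, then $\E_D\xi\le0$ for
\[
 \xi(x',y')=(f_c(x)y'-C_0/m)\,G(x-x').
\]
Here $\E\xi\ge|a(x)|p(x)/4$, $\E\xi^2\le Cp(x)$ and $|\xi|\le C$. By Bernstein's inequality, this event has probability at most $\exp\{-cmp(x)a(x)^2\}$. For $n\ge1$, Minkowski's inequality, the bound $e^{-z}\le1/z$ and \eqref{cell} give
\[
 (\E W^n)^{1/n}\le\int_{|a|>t}|a|\,e^{-cmpa^2/n}d\rho_X
 \le\frac{Cn}{mt}\int\frac{d\rho_X}p\le\frac{Cn}{mt\sigma^d}\le Cnt^{q+1}.
\]
Take $n=\log(4/\delta)$. By Markov's inequality, $W\le Cent^{q+1}$ with confidence $1-\delta$. Adding the three contributions proves the theorem.
\end{proof}

\section{Proofs}\label{sec:proofs}

\subsection{The upper bound}

\begin{proof}[Proof of Theorem \ref{upper}]
Since $\Delta\le1$, we may assume that $m$ is large. In case (a) we have $\beta=\beta_2$, and the claim follows from Theorem \ref{oracle2} and \eqref{balance}.

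In case (b) we have $r>1$ and $\beta=\beta_1$. Let $S_t=\{|f_\rho|\le t\}$. By \eqref{link}, $\rho_X(S_t)\le Ct^q$. Since $f_\rho$ is Lipschitz, $S_t^+\subset S_{t+CR}$. Define $t_0$ by
\[
 t_0^{q+2}=\sigma^{2r}R^q+\frac{(\log m)^{d+1}}{m\sigma^d}\log\frac4\delta .
\]
Then $t_0\ge\sigma^{(2r+q)/(q+2)}\ge\sigma^r$. By Theorem \ref{oracle1}, with confidence $1-\delta$,
\[
 \int_{S_t}(\pi f_D-f_\rho)^2d\rho_X\le C(\sigma^{2r}t^q+t_0^{q+2})\qquad\text{for all }t>0.
\]
At a misclassified point we have $|f_\rho|\le|\pi f_D-f_\rho|$. If the point lies in $S_t\setminus S_{t/2}$, this gives $|f_\rho|\le2(\pi f_D-f_\rho)^2/t$. Summing over $t=2^jt_0\le2$ with $j\ge1$, we get
\[
 \Delta(f_D)\le Ct_0^{q+1}+C\sum_t\big(\sigma^{2r}t^{q-1}+t_0^{q+2}/t\big).
\]
The sum has at most $C\log m$ terms. The quantity $\sigma^{2r}t^{q-1}$ is at most $C\sigma^{2r}$ if $q\ge1$, and at most $t_0^{q+1}$ if $q<1$. Therefore
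\[
 \Delta(f_D)\le C(\sigma^{2r}+t_0^{q+1})\log m
 \le C\Big[\sigma^{\beta_1}+(m\sigma^d)^{-\frac{q+1}{q+2}}\Big](\log m)^{2q+d+2}\log\frac4\delta .
\]
Now apply \eqref{balance}.
\end{proof}

\subsection{The lower bound}

Translate $X$ to $[-\frac12,\frac12]^d$, and identify a real number $z$ with the point $(z,0,\dots,0)$. Let $b=\frac12$. Fix smooth functions $\chi,\psi:\R^d\to[0,1]$ such that $\chi=0$ on $\{x^{(1)}\le0\}$, $\chi(b)=1$, $\psi(0)=1$ and $\psi=0$ on $\{|x|\ge\frac12\}$. Choose $\kappa\in(0,\frac14]$ so that $\kappa\chi$ and $2\kappa x^{(1)}$ are $(r,c_0/2)$-smooth on $X$. If the points $z_j$ are $s$-separated, then $\theta s^r\sum_j\pm\psi((x-z_j)/s)$ is $(r,c_0/2)$-smooth for all small $\theta>0$, whatever the signs.

Since $F$ is a bijection, we may specify $\rho$ by giving $f_\rho$ and $\rho_X$. Each marginal below has $n$ atoms $z_j$ with masses $w_j$, and puts the remaining mass at $b$. Each construction satisfies
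\begin{equation}\label{adm}
 f_\rho(b)\ge\kappa,\qquad w_j\le|f_\rho(z_j)|^q/(2n).
\end{equation}
Then $b$ has mass at least $\frac12$, and $\rho_X(|f_\rho|\le t)\le(t/\kappa)^q$ for all $t>0$. By \eqref{link}, Assumption \ref{a2} holds whenever $c_1\ge c_1^*:=(L/(\mu\kappa))^q$, which we now assume. Misclassifying $z_j$ adds at least $cw_j|f_\rho(z_j)|$ to $\Delta$.

All statements below are for large $m$, uniformly over the stated range of $\sigma$ and $\lambda$. We begin with the hypercube argument of \citet{Audibert2007}, adapted to $\mathcal P$.

\begin{lemma}\label{assouad}
For all $d\ge1$, $\ \inf_{\hat f}\sup_{\rho\in\mathcal P}\E\Delta(\hat f)\ge cm^{-r(q+1)/((q+2)r+d)}$.
\end{lemma}

\begin{proof}
Let $h=m^{-1/((q+2)r+d)}$ and $\tau=\theta h^r$, with $\theta$ small. Take $n\asymp h^{-d}$ atoms in $\{x^{(1)}\le0\}$ that are $h$-separated, each of mass $w=\tau^q/(2n)$. Let $f_\rho=\kappa\chi+\tau\sum_j\pm\psi((x-z_j)/h)$, with independent uniform signs. Two sign vectors that differ in one place give sample laws at Kullback--Leibler divergence at most $Cmw\tau^2\le C$. So every estimator misclassifies each $z_j$ with probability at least $c$. Its average excess error is then at least $cnw\tau=c\tau^{q+1}/2$.
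\end{proof}

This proves Theorem \ref{lower} for $r\le1$. From now on let $r>1$. Fix $A\ge1$, a number $\epsilon>0$ with $2\epsilon r(q+2)<\gamma$, and an integer $k\ge(2A+2)/\epsilon$. Constants may depend on these choices. Put
\[
 \Delta^*=\sup_{\rho\in\mathcal P}\E\Delta(f_{D,\sigma,\lambda}).
\]

For an atom $z$ of mass $w_z$, including $z=b$, define
\[
 \ell_z=w_z\Phi_{\eta(z)},\qquad \hat\ell_z(t)=\frac1m\sum_{i:x_i=z}\phi(y_it).
\]
We use the subscript $j$ for $z=z_j$. By \eqref{kkt} and \eqref{crude}, for $\lambda\ge m^{-A}$,
\begin{equation}\label{atoms}
 2\lambda f_D=\sum_za_zG_z,\qquad a_z=-\hat\ell_z'(f_D(z)),\qquad\sum_z|a_z|\le Cm^A .
\end{equation}
When the number of atoms is bounded, Chebyshev's inequality gives an event $\Omega$ of probability at least $\frac34$ on which the frequency of each pair $(z,\pm1)$ is within $C\sqrt{w_z/m}$ of its probability. On $\Omega$,
\begin{equation}\label{noise}
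 \sup_{|t|\le1}|\hat\ell_z'(t)-\ell_z'(t)|\le C\sqrt{w_z/m}.
\end{equation}
If in addition $mw_zf_\rho(z)^2\to\infty$, then on $\Omega$ the frequency of $z$ lies in $[w_z/2,2w_z]$, and
\begin{equation}\label{slope}
 \frac\mu2\le\frac{-\hat\ell_z'(0)}{w_zf_\rho(z)}\le2L .
\end{equation}

The next five propositions cover all $\sigma>0$ and $\lambda\ge m^{-A}$. The first shows that a narrow kernel follows the noise.

\begin{proposition}\label{p1}
If $\sigma\le\sigma_mm^\epsilon$ and $\lambda\ge m^{-A}$, then $\Delta^*\ge cm^{-\gamma-2d\epsilon}$.
\end{proposition}

\begin{proof}
Let $h=\sigma_mm^{2\epsilon}$, which tends to zero because $\beta\le r(q+1)$. Take $n\asymp h^{-d}$ atoms in $\{x^{(1)}\le0\}$ that are $h$-separated. Put $\tau=(n/m)^{1/(q+2)}\to0$ and $f_\rho=\tau+\kappa\chi$. Give each of these atoms the mass $w=\tau^q/(2n)$, so that $mw\tau^2=\frac12$.

The sum $Y_j=\sum_{i:x_i=z_j}y_i$ has mean at most $Cmw\tau\le C\sqrt{mw}$ and variance $mw(1-o(1))$. Since $mw\to\infty$, the Berry--Esseen theorem gives $\mathbf P[Y_j\le-1]\ge c$.

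Suppose that $Y_j\le-1$ and $f_D(z_j)\ge0$. Then $a_j\le-\hat\ell_j'(0)\le-\mu/m$, and \eqref{atoms} gives
\[
 2\lambda f_D(z_j)\le-\mu/m+Cm^Ae^{-m^{2\epsilon}}<0,
\]
a contradiction. So each $z_j$ is misclassified with probability at least $c$. By \eqref{balance}, $\Delta^*\ge c\tau^{q+1}\ge cm^{-\gamma-2d\epsilon}$.
\end{proof}

A wide kernel cannot follow alternating signs.

\begin{proposition}\label{p2}
If $\sigma\ge m^{-\epsilon}$ and $\lambda\ge m^{-A}$, then $\Delta^*\ge cm^{-\gamma}$.
\end{proposition}

\begin{proof}
Let $s=m^{-2\epsilon}$ and $\tau=\theta s^r$, with $\theta$ a small constant. Put $z_j=-js$ for $0\le j\le k$, and
\[
 f_\rho=\kappa\chi+\tau\sum_{j=0}^k(-1)^j\psi\Big(\frac{x-z_j}s\Big),\qquad
 w_0=\frac{\tau^q}{2k+2},\qquad w_1=\dots=w_k=\theta w_0 .
\]
By the choice of $\epsilon$, we have $mw_j\tau^2\to\infty$ and $w_j\tau\ge cm^{-\gamma}$. It suffices to show that some $z_j$ is misclassified on $\Omega$.

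If none is, then $(-1)^jf_D(z_j)\ge0$ for all $j$. By Lemma \ref{facts}(i) and \eqref{crude},
\[
 \max_j|f_D(z_j)|\le\Big|\sum_j(-1)^j\binom kjf_D(z_j)\Big|\le C(s/\sigma)^k\|f_D\|_\sigma\le Cm^{-2A-2}/\lambda .
\]
Hence $a_j=-\hat\ell_j'(0)+O(m^{-2})$. For small $\theta$, \eqref{slope} gives $\sum_{j=0}^ka_jG(z_0-z_j)\ge\mu w_0\tau/4$. This exceeds $2\lambda|f_D(z_0)|=O(m^{-2})$, so $a_b<0$. Since $\hat\ell_b'(\kappa/2)<0$ by \eqref{noise}, it follows that $f_D(b)>\kappa/2$. On the other hand,
\[
 2\lambda\|f_D\|_\sigma^2=\sum_za_zf_D(z)\le\sum_{j=0}^k|a_jf_D(z_j)|\le Cm^{-2A-2}/\lambda .
\]
Thus $\|f_D\|_\infty\le C/m$, a contradiction.
\end{proof}

For moderate $\lambda$, we use the fact that a Gaussian interpolant of positive constant data can be negative. This is the only place where $d\ge2$ is needed.

\begin{proposition}\label{p3}
Let $d\ge2$. There is a constant $\lambda_0>0$ such that $\Delta^*\ge c\lambda$ whenever $\sigma\le m^{-\epsilon}$ and $m^{-A}\le\lambda\le\lambda_0$.
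\end{proposition}

\begin{proof}
In the first two coordinates, let $z_1=(-\sigma/2,0)$, $z_2=(\sigma/2,0)$ and $z_3=(0,\sigma/4)$. Let $g=\sum_{j\le3}g_jG_{z_j}$ take the value $1$ at these three points. The corresponding interpolant at $z_1,z_2$ alone takes the value $2e^{-5/16}/(1+e^{-1})>1$ at $z_3$. The coefficient $g_3$ equals one minus this value, divided by a positive Schur complement, so $g_3<0$. The term $g_3G_{z_3}$ dominates at $(0,t\sigma)$ as $t\to\infty$. Fix $t$ so that $g(z_4)<0$ at $z_4=(0,t\sigma)$. The numbers $t$, $g_j$ and $g(z_4)$ do not depend on $\sigma$.

Take $f_\rho\equiv\kappa$, $w_1=w_2=w_3=\kappa^q/8$ and $w_4=\theta\lambda$. The Gram matrix of $z_1,\dots,z_4,b$ tends to a fixed positive definite matrix. Each $\hat\ell_z$ has a minimizer in $[-1,1]$. Interpolating these minimizers gives a function of norm at most $C$ that minimizes the empirical risk. Hence $\|f_D\|_\sigma\le C$, and all the coefficients $a_z/(2\lambda)$ are bounded by $C$.

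For $j\le3$ we therefore have $|\hat\ell_j'(f_D(z_j))|\le C\lambda_0$. The function $\hat\ell'_j$ is monotone. So for small $\lambda_0$, \eqref{noise} and strong convexity imply $|f_D(z_j)-\kappa|\le C\lambda_0$ on $\Omega$. By Markov's inequality, with probability at least $\frac34$ the frequency of $z_4$ is at most $4\theta\lambda$, and then $|a_4|/(2\lambda)\le C\theta$.

On both events, the three interpolation equations give $|a_j/(2\lambda)-\kappa g_j|\le C(\lambda_0+\theta)$ for $j\le3$. Consequently
\[
 f_D(z_4)\le\kappa g(z_4)+C(\lambda_0+\theta)<0
\]
for small $\lambda_0$ and $\theta$. Thus $z_4$ is misclassified with probability at least $\frac12$.
\end{proof}

For large $\lambda$, a heavy atom outvotes a light neighbor.

\begin{proposition}\label{p4}
If $\sigma_m\le\sigma\le m^{-\epsilon}$ and $\lambda\ge\lambda_0$, then $\Delta^*\ge cm^{-\gamma}$.
\end{proposition}

\begin{proof}
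Take $f_\rho=2\kappa x^{(1)}$, $z_0=-\sigma/2$, $z_1=\sigma/2$, $w_1=(\kappa\sigma)^q/4$ and $w_0=\theta w_1$. Put $T=w_1\kappa\sigma$. Since $\beta\ge q+1$, we have $T\ge cm^{-\gamma}$ and $m\sigma^{q+2}\to\infty$. So \eqref{slope} applies. The atom $b$ contributes $o(T)$ to $2\lambda f_D(z_j)$.

Suppose that $\Omega$ holds and $f_D(z_0)\le0\le f_D(z_1)$. Then $a_0\ge-\hat\ell_0'(0)\ge-2L\theta T$ and $a_0+a_1/e\le o(T)$. These imply
\[
 a_1\le C\theta T,\qquad 2\lambda f_D(z_1)\le(1-e^{-2})a_1+o(T)\le C\theta T .
\]
But $a_1\ge-\hat\ell_1'(0)-Lf_D(z_1)\ge\mu T/2-C\theta T/\lambda_0$. This is a contradiction for small $\theta$. So one of the two atoms is misclassified on $\Omega$, and $\Delta^*\ge c\theta T$.
\end{proof}

The last case accounts for $\beta_1$. A perturbation of size about $\sigma^r$ on a heavy cluster is amplified at a light atom nearby, by the square root of the ratio of the masses.

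\begin{proposition}\label{p5}
If $\sigma_mm^\epsilon\le\sigma\le m^{-\epsilon}$ and $m^{-A}\le\lambda\le m^{-\gamma-\epsilon}$, then $\Delta^*\ge cm^{-\gamma}$.
\end{proposition}

\begin{proof}
Let $\theta\le\frac18$ be a small constant, to be fixed at the end, and put $\zeta=(\kappa\theta)^q/(2k+2)$. Until then, $c$ and $C$ do not depend on $\theta$, although the threshold for $m$ may.

\emph{Step 1: scales.} Let $s=\sigma m^{-\epsilon}\ge\sigma_m$. We distinguish two cases:
\[
\begin{array}{llll}
 \text{Case I, }\beta_1=2r: & w=1, & \tau=1, & z_*=\theta;\\[2pt]
 \text{Case II, }\beta_1<2r: & w=s^q, & \tau=s^{(2r+q)/(q+2)}\le s, & z_*=0 .
\end{array}
\]
Put $M=\tau/s^r\ge1$ and $w'=w/M^2$. Thus $w'=s^{2r}$ in Case I and $w'=\tau^q$ in Case II. In both cases,
\begin{equation}\label{scales}
 w'\tau=s^{\beta_1}\ge m^{-\gamma},\qquad mw'\tau^2=mws^{2r}\ge m^{1-\gamma\frac{q+2}{q+1}}\to\infty .
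\end{equation}
In particular, $M\le\sqrt m$ and $m^{-A}\le\lambda/w'\le m^{-\epsilon}$. Define
\[
 l=\sigma(\lambda/w')^{1/(2k-1)},\qquad h=lM^{-1/(k-1)},\qquad z_j=z_*+l+jh\quad(1\le j\le k).
\]
The choice of $k$ gives $s\le h\le l=o(\sigma)$.

We can interpolate at $z_1,\dots,z_k$ by functions $p((x^{(1)}-z_*)/\sigma)G_{z_*}(x)$, where $p$ is a polynomial of degree less than $k$. By Lemma \ref{facts}(i), the norm of such a function is at most $C$ times the largest absolute coefficient of $p$. This has two consequences.

First, by Lagrange's formula, any data $y\in\R^k$ have an interpolant of norm at most $C(\sigma/h)^{k-1}|y|$. The least squared norm of an interpolant is $y^\top\mathbb K_0^{-1}y$, where $\mathbb K_0$ is the Gram matrix of $z_1,\dots,z_k$. Hence
\begin{equation}\label{gram}
 \mathbb K_0\succeq c(h/\sigma)^{2k-2}I .
\end{equation}
Second, $g(x)=2\kappa x^{(1)}$ has an interpolant of norm at most $C(z_*+\sigma)$. Indeed, $p$ must interpolate $t\mapsto2\kappa(z_*+\sigma t)e^{t^2}$ at points of $[0,1]$, and the divided differences in Newton's formula are $O(z_*+\sigma)$.

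\emph{Step 2: the distribution.} Let $\bar\ell_j=\zeta w\,\Phi_{F^{-1}(g(z_j))}$, and let $\bar f$ minimize
\[
 \sum_{j=1}^k\bar\ell_j(f(z_j))+\lambda\|f\|_\sigma^2 .
\]
Every interpolant of $g$ minimizes the sum, so $\|\bar f\|_\sigma\le C(z_*+\sigma)\le C\theta$. We claim that there is a sign $\varsigma$ such that the point $z_0=\varsigma\theta\tau$ satisfies
\begin{equation}\label{base}
 \varsigma\bar f(z_0)\le C\theta\tau .
\end{equation}
In Case I take $\varsigma=1$. In Case II, $\bar f$ is $C$-Lipschitz by Lemma \ref{facts}(i). Thus $\bar f(\theta\tau)-\bar f(-\theta\tau)\le C\theta\tau$, and one of the two signs works. In both cases $|z_0-z_*|\le l/2$. Now take
\[
 f_\rho=g-\varsigma\sqrt\theta\,s^r\psi\Big(\frac{x-z_1}s\Big),\qquad w_0=\zeta w',\qquad w_1=\dots=w_k=\zeta w .
\]
The bump vanishes at every atom except $z_1$, and $f_\rho(z_0)=2\kappa\varsigma\theta\tau$. For $j\ge1$, the value $f_\rho(z_j)$ is at least $\kappa\theta$ in Case I. It is at least $\kappa s$ in Case II, because $r>1$. So \eqref{adm} holds, and $\rho\in\mathcal P$ for small $\theta$. We work on $\Omega$ from here on.

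\emph{Step 3: a linear equation.} For the moment, replace $\phi$ by the $C^1$ function that agrees with it on $[-1,1]$ and has second derivative $\mu$ outside. Let $\tilde f$ solve \eqref{svm} for this loss, with the samples at $b$ deleted. For $0\le j\le k$, all difference quotients of $\hat\ell_j'$ now lie in $[\mu w_j/2,2Lw_j]$.

Put $u=\tilde f-\bar f$. Subtracting the two stationarity equations gives
\begin{equation}\label{linear}
 \lambda u=\sum_{j=0}^kv_j(\delta_j-u(z_j))G_{z_j},\qquad v_j\asymp w_j,
\end{equation}
where $v_j$ and $\delta_j$ are defined as follows. For $j\ge1$, let $2v_j$ be the difference quotient of $\hat\ell_j'$ between $\bar f(z_j)$ and $\tilde f(z_j)$, and let $2v_j\delta_j=(\bar\ell_j'-\hat\ell_j')(\bar f(z_j))$. For $j=0$, let $\hat t\in[-1,1]$ be the zero of $\hat\ell_0'$, let $2v_0$ be the difference quotient of $\hat\ell_0'$ between $\hat t$ and $\tilde f(z_0)$, and let $\delta_0=\hat t-\bar f(z_0)$. If the two arguments of a quotient coincide, take $2v_j=\mu w_j$. By \eqref{shift}, \eqref{noise} and \eqref{scales},
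\begin{equation}\label{targets}
 |\hat t|\le C\theta\tau,\quad |\delta_0|\le C\theta,\quad
 -\varsigma\delta_1\asymp\sqrt\theta\,s^r,\quad \delta_j=o(s^r)\ \ (j\ge2).
\end{equation}
Let $\mathbb K$ be the Gram matrix of $z_0,\dots,z_k$. Put $V=\operatorname{diag}(v_j)$, $B=V^{1/2}\mathbb KV^{1/2}$ and $P=B(B+\lambda I)^{-1}$, so that $0\preceq P\preceq I$. Evaluating \eqref{linear} at the atoms gives
\begin{equation}\label{solve}
 u(z_i)=\sum_{j=0}^kP_{ij}\sqrt{v_j/v_i}\;\delta_j .
\end{equation}

\emph{Step 4: $P_{01}\ge c$.} For $1\le j\le k$ let
\[
 \Lambda_j=\prod_{1\le i\le k,\ i\ne j}\frac{z_0-z_i}{z_j-z_i}.
\]
Then $\Lambda_1>0$ and $|\Lambda_j|\asymp(l/h)^{k-1}=M$. The remainder formula for Lagrange interpolation and Lemma \ref{facts}(i) give
\[
 \Big\|G_{z_0}-\sum_j\Lambda_jG_{z_j}\Big\|_\sigma
 =\sup_{\|f\|_\sigma\le1}\Big|f(z_0)-\sum_j\Lambda_jf(z_j)\Big|\le C(l/\sigma)^k .
\]
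Let $\mathbf n$ be the unit vector in the direction of $(1,-\Lambda_1\sqrt{v_0/v_1},\dots,-\Lambda_k\sqrt{v_0/v_k})$. Since $v_j/v_0\asymp M^2$, we have $\mathbf n_0\ge c$ and $\mathbf n_1\le-c$. Also
\[
 \mathbf n^\top B\mathbf n\le C\zeta w'(l/\sigma)^{2k}=C\zeta\lambda\,l/\sigma=o(\lambda).
\]
By eigenvalue interlacing and \eqref{gram}, the second smallest eigenvalue of $B$ is at least
\[
 c\zeta w(h/\sigma)^{2k-2}=c\zeta w'(l/\sigma)^{2k-2}=c\zeta\lambda\,\sigma/l .
\]
So one eigenvalue of $B/\lambda$ tends to zero and all the others tend to infinity. Moreover, $\mathbf n$ is within $o(1)$ of an eigenvector for the small eigenvalue. Hence $P=I-\mathbf n\mathbf n^\top+o(1)$, and $P_{01}\ge c$.

\emph{Step 5: conclusion.} Recall that $Ms^r=\tau$. By \eqref{base}, \eqref{targets} and \eqref{solve},
\begin{align*}
 \varsigma\tilde f(z_0)&=(1-P_{00})\,\varsigma\bar f(z_0)+P_{00}\,\varsigma\hat t+\sum_{j=1}^kP_{0j}\sqrt{v_j/v_0}\;\varsigma\delta_j\\
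 &\le C\theta\tau-c\sqrt\theta\,\tau+o(\tau).
\end{align*}
Also, \eqref{targets} and \eqref{solve} give $|\tilde f(z_i)|\le C\sqrt\theta$ for all $i$. Now fix $\theta$ so small that $\varsigma\tilde f(z_0)\le-\theta\tau$ and $|\tilde f(z_i)|\le1$.

The second bound shows that $\tilde f$ satisfies \eqref{kkt} for the original loss. So $\tilde f=f_U$ with $U=[-\frac14,\frac14]^d$. Since $R\to0$, Theorem \ref{local} gives $|f_D(z_0)-\tilde f(z_0)|\le m^{-2}$, which is $o(\tau)$ by \eqref{scales}. Thus $f_D(z_0)$ and $f_\rho(z_0)$ have opposite signs on $\Omega$, and $\Delta^*\ge cw'\tau\ge cm^{-\gamma}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
For $r\le1$, use Lemma \ref{assouad}. For $r>1$, take $\epsilon$ as above with $2d\epsilon<\nu$. Propositions \ref{p1} and \ref{p2} cover $\sigma\le\sigma_mm^\epsilon$ and $\sigma\ge m^{-\epsilon}$. For the other widths, use Proposition \ref{p4} if $\lambda\ge\lambda_0$, Proposition \ref{p3} if $m^{-\gamma-\epsilon}\le\lambda\le\lambda_0$, and Proposition \ref{p5} otherwise. In every case $\Delta^*\ge cm^{-\gamma-2d\epsilon}$, which is at least $m^{-\gamma-\nu}$ for large $m$.
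\end{proof}

\subsection{The corollaries}

\begin{proof}[Proof of Corollary \ref{exact}]
Integrating the tail bounds of Theorem \ref{upper} gives the same rates in expectation. Part (a) then follows from Theorem \ref{lower}, and part (b) from Lemma \ref{assouad}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{adapt}]
This is the standard hold-out argument. Condition on $D$. For a candidate $f$, let $\xi=\one[\sign f(x)\ne y]-\one[f_c(x)\ne y]$. Then $\E\xi=\Delta(f)$ and
\[
 \E\xi^2\le\inf_{t>0}\{c_1t^q+\Delta(f)/t\}\le C\Delta(f)^{q/(q+1)}.
\]
There are $n\le C\log m$ candidates. Put $z=m^{-1}\log(4n/\delta)$. By the inequalities of Bernstein and Young, with confidence $1-\delta/2$, the mean of each $\xi$ on the second sample is within $\Delta(f)/2+C(z^{(q+1)/(q+2)}+z)$ of $\Delta(f)$. The selected function therefore has excess error at most
\[
 3\min_f\Delta(f)+C\big(z^{\frac{q+1}{q+2}}+z\big).
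\]
Since $\gamma<\frac{q+1}{q+2}$, the second term is at most $Cm^{-\gamma}\log(4/\delta)$. One of the candidate widths lies in $[\sigma_m,2\sigma_m]$, so Theorem \ref{upper}, applied with $\delta/2$, bounds the first term.
\end{proof}

\end{document}
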